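# An Iterated-Logarithm Threshold for Gradient Play in Random Asynchronous Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasidominance guarantees that partially asynchronous gradient play converges. We determine, up to a constant factor, how far it can be relaxed for typical quadratic games. Consider $N$ agents with unconstrained scalar actions, unit curvature, and independent couplings uniform on $[-\beta,\beta]$. Each agent updates at least once every $B$ steps, using current information. Quasidominance requires $\beta=O(1/N)$. Let $H=\ln\ln(16+\min\{N,B\})$. For absolute constants $c_1,C_1,g_0$, the following hold with probability tending to one as $N\to\infty$. If $\beta\le c_1/\sqrt{NH}$, gradient play converges geometrically under all schedules and all step sizes at most one. If $C_1/\sqrt{NH}\le\beta\le g_0/\sqrt N$, the game is strongly monotone, yet for every sufficiently small step size some periodic schedule makes gradient play diverge. That schedule depends on the game and the step size.

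## I. Introduction

Competing firms and network users seldom revise their decisions at the same moment. Under simultaneous revisions, strong monotonicity ensures that gradient play with small steps reaches the unique Nash equilibrium [2]. For uncoordinated revisions, Wang, Yi, Zavlanos and Johansson [1] prove convergence under quasidominance, which bounds a weighted sum of each agent's absolute couplings by its own curvature. They call this condition stringent because some games that violate it fail to converge.

This paper asks how much coupling *most* games tolerate. We draw a scalar quadratic game uniformly from those with unit curvature and couplings at most $\beta$. An adversary then inspects the game and chooses the schedule. Quasidominance is lost at $\beta\asymp1/N$, whereas synchronous stability lasts until $\beta\asymp1/\sqrt N$ [9].

Our contribution is to show that, when $N$ and $B$ are large, convergence under all schedules first fails at

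$$\beta\asymp\frac1{\sqrt{N\ln\ln\min\{N,B\}}}.$$

The convergence half enlarges the range of coupling covered by [1] by a factor of order at least $\sqrt{N/\ln\ln N}$, with a rate independent of $N$. The divergence half shows that only a constant factor remains to be gained.

Our problem belongs to the theory of asynchronous iterations [3]. With arbitrary communication delays, Chazan and Miranker [4] showed that a condition equivalent to quasidominance is necessary for linear iterations, whatever the signs of the couplings. The model of [1] has no such delays, so signs can cancel. Other analyses avoid dominance conditions by randomizing the updates [5]–[7], or treat unequal but constant learning rates [8]. They do not cover all schedules simultaneously.

A second related line concerns large random systems [9]. Gibbs et al. [10] argue, by the cavity method and simulation, that constant random response rates leave the stability threshold unchanged. We know of no earlier threshold for dense random systems under time-varying rates chosen with knowledge of the matrix. Our divergence construction adapts the covering argument behind the $n\ln\ln n$ square variation of random walks, due to Taylor, Qian, and Lewko and Lewko [11]–[13]. Our convergence proof borrows random dyadic grids from harmonic analysis [14].

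Section II defines the model, and Section III examines quasidominance within it. Sections IV and V state the two theorems, Section VI concludes, and the Appendix proves the theorems.

## II. Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ and has cost

$$C_i(x)=\tfrac12x_i^2-x_i\sum_{j\ne i}E_{ij}x_j-b_ix_i,\qquad E_{ii}=0.$$

The Jacobian is $J=\mathrm{Id}-E$. When it is invertible, the equilibrium is $x^*=J^{-1}b$. Let $P_S$ project onto the coordinates in $S$. If the agents in $U_t$ update at time $t$, gradient play is

$$x_{t+1}=x_t+\eta P_{U_t}y_t,\qquad y_t=b-Jx_t. \tag{1}$$

We call $y_t$ the *residual*. This is the quadratic model of [1, Sec. III-A].

**Assumption 1.** Among any $B$ consecutive sets $U_t$, every agent belongs to at least one.

**Assumption 2.** The entries $E_{ij}$, $i\ne j$, are independent and uniform on $[-\beta,\beta]$.

Throughout,

$$g=\beta\sqrt N,\qquad B_*=\min\{N,B\},\qquad H=\ln\ln(16+B_*).$$

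The letters $c,C$ denote positive absolute constants that may change between lines. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are Euclidean (or spectral), Frobenius and nuclear. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in $\beta$ and $B$.

## III. How Stringent Is Quasidominance?

### A. Worst Case Illustration

Here quasidominance asks for positive weights with $r_i>\sum_jr_j|E_{ij}|$ for all $i$. Every game with $|E_{ij}|\le\beta$ satisfies it if $\beta(N-1)<1$. Otherwise, the game with all couplings equal to $\beta$ fails to converge even synchronously. The condition is therefore exact for this class as a whole.

Under Assumption 2, the absolute row sums are all $(\frac12+o(1))\beta N$ w.h.p. Considering the agent with the smallest weight shows that quasidominance fails w.h.p. once $\beta\ge3/N$.

### B. Random Case

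The following picture motivates the threshold. Suppose that agents $i_0,i_1,\dots$ move in turn. Another agent $k$ relays the move of $i_s$ to $i_t$ with gain $E_{i_tk}E_{ki_s}$, but only if $k$ updates between the two moves. By pausing, $k$ suppresses every such product inside an interval of its choice. The next lemma measures what well-chosen pauses can achieve.

Let $\xi_t,\xi'_t$ be independent and uniform on $[-1,1]$. For a finite set $I$ of integers, put

$$\mathcal A(I)=-\sum_{s,t\in I,\ s<t}\xi_s\xi'_t .$$

**Lemma 1.** For large $m$ and $n=m^{2m}$,

$$\mathbb E\max_{\mathcal P}\sum_{I\in\mathcal P}\mathcal A(I)\ge c\,n\ln m,$$

where $\mathcal P$ ranges over the partitions of $\{1,\dots,n\}$ into intervals.

*Proof.* Let $q=m^2$ and $a=\lfloor c\ln m\rfloor$, and consider a set $I$ of size $\ell\ge q-1$. Split it into $a$ nearly equal groups. By the central limit theorem, each group has $\sum\xi_t\ge\sqrt{\ell/a}$ with probability at least an absolute $p_0>0$. Hence, with probability at least $p_0^{2a}$, both $\sum_I\xi_t$ and $-\sum_I\xi'_t$ are at least $\sqrt{a\ell}$.

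Reversing the order of $I$ gives a variable $\mathcal A^{\rm rev}(I)$ with the same law as $\mathcal A(I)$, and

$$\mathcal A(I)+\mathcal A^{\rm rev}(I)=-\sum_I\xi_s\sum_I\xi'_t+\sum_I\xi_t\xi'_t .$$

Thus $\mathbb P(\mathcal A(I)\ge(a-1)\ell/2)\ge\frac12p_0^{2a}\ge m^{-1/2}$ if $c$ is small.

Fix a point, and let $I_j$ be the $q$-adic interval of length $q^j$ containing it. The variables $\mathcal A(I_j\setminus I_{j-1})$, $1\le j\le m$, are independent. With probability at least $1-\exp(-\sqrt m)$, one of them reaches the level just obtained.

The difference $\mathcal A(I_j)-\mathcal A(I_j\setminus I_{j-1})$ is a sum of at most $q^{2j-1}$ orthogonal terms bounded by one. By Chebyshev's inequality, its modulus is at most $q^j$ for all $j$, except with probability $m/q$. So with probability at least $1/2$, the point lies in a $q$-adic interval with $\mathcal A(I)\ge a|I|/4$. Take the maximal such intervals and complete the partition with singletons. ∎

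## IV. Convergence Below the Threshold

**Theorem 1.** There is an absolute $c_1>0$ such that, if Assumption 2 holds with $\beta\le c_1/\sqrt{NH}$, then w.h.p. the following is true. For all $b$, all $x_0$, all $\eta\in(0,1]$, and all schedules satisfying Assumption 1,

$$\|x_t-x^*\|\le3\exp\Big(-\frac{\eta t}{8B}\Big)\|x_0-x^*\|.$$

If $\beta\le c_1/\sqrt{N\ln\ln(16+N)}$, a single event serves for all $B$. On that event, (1) with each action projected onto a compact interval also converges from every feasible start, to the unique equilibrium of the constrained game.

The schedule may depend on $E$, so a bound for each fixed schedule would not suffice. The proof instead changes time so that each pause of an agent matters at only $O(\ln B_*)$ scales. Recording the scale at which each agent becomes active takes $O(NH)$ bits. This count produces the factor $\sqrt H$.

## V. Divergence Above the Threshold

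**Theorem 2.** There are absolute $C_1,g_0>0$ such that, if Assumption 2 holds with

$$\frac{C_1}{\sqrt{NH}}\le\beta\le\frac{g_0}{\sqrt N},$$

then w.h.p. $\|E\|\le1/8$ and the following is true. For every $0<\eta\le1/B_*$, there is a periodic schedule satisfying Assumption 1 under which (1) diverges geometrically from every $x_0$ outside a proper affine subspace.

The range of $\beta$ is nonempty once $B_*$ exceeds an absolute constant. These games are strongly monotone, so $-AJ$ is Hurwitz for every positive diagonal $A$. Divergence comes from varying the agents' paces on the time scale $1/\eta$, which the window-by-window Hurwitz test of [1, Sec. III-A] does not detect.

The theorems also determine how much asynchrony a typical game tolerates. Fix a small $g$ and let $N\to\infty$. W.h.p. all schedules converge if $B\le\exp\exp(c_1^2/g^2)-16$, and some schedule diverges at small step sizes if $B\ge\exp\exp(C_1^2/g^2)$. The critical $B$ is thus doubly exponential in $1/g^2$.

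## VI. Conclusion

For scalar quadratic games with independent uniform couplings, convergence under all schedules extends far beyond quasidominance. It stops short of the synchronous threshold by the square root of an iterated logarithm. The gap is asymptotic, and we have not optimized the constants. The sharp constant, correlated couplings, and nonquadratic costs are not treated here.

## Appendix

### A. Auxiliary Estimates

We take $N$ large and use three standard facts.

**(F1)** An $n\times n'$ submatrix of $E$ has norm at most $C\beta(\sqrt n+\sqrt{n'}+t)$ with probability at least $1-2\exp(-t^2)$ [15, Thm. 4.4.5]. Hence there is $C_0\ge1$ with $\mathbb P(\|E\|>C_0g)\le2\exp(-N)$ and $\mathbb E\|E\|^q\le(C_0g)^q$ for $1\le q\le N$. Set $g_0=1/(8C_0)$, and assume $g\le g_0$ from now on.

**(F2)** If $\mathbb P(\Omega)\ge1/2$, the Frobenius distance from $E$ to $\Omega$ exceeds $\beta t$ with probability at most $\exp(-t^2/2)$. This follows from Gaussian isoperimetry [16], because $E$ is a $\beta$-Lipschitz image of a standard Gaussian vector.

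**(F3)** Suppose that all products of consecutive factors in a matrix product have norm at most $A\ge1$. Perturbing the factors by a total of $\delta$ in norm changes the product by at most $A(\exp(A\delta)-1)$. This follows by expanding the perturbed product.

A *masked $k$th power* is a matrix whose $(i,j)$ entry sums a fixed subset of the products $E_{ii_1}\cdots E_{i_{k-1}j}$ that make up $(E^k)_{ij}$.

**Lemma 2.** If $\Lambda$ is a masked $k$th power with $1\le k\le\sqrt N$, and $v,v'$ are fixed unit vectors, then

$$\mathbb P\big(\|\Lambda\|>2(C_0g)^k\big)\le1/N,\qquad \big(\mathbb E\langle v,\Lambda v'\rangle^2\big)^{1/2}\le C\beta2^{-k}.$$

*Proof.* Every monomial in the entries of $E$ has nonnegative expectation. With $p=\lceil\log_2N\rceil$, this gives

$$\mathbb E\operatorname{tr}(\Lambda\Lambda^\top)^p\le\mathbb E\operatorname{tr}\big(E^k(E^k)^\top\big)^p\le N(C_0g)^{2kp}.$$

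Markov's inequality proves the first claim.

Likewise, $\mathbb E\langle v,\Lambda v'\rangle^2\le\mathbb E\langle|v|,E^k|v'|\rangle^2$. The law of $E$ is invariant under conjugation by diagonal sign matrices. So $\mathbb E[(E^k)_{ij}(E^k)_{i'j'}]$ vanishes unless the four indices pair up, and the last bound is at most $3\max_{i,j}\mathbb E(E^k)_{ij}^2$. For $i\ne j$, exchangeability gives $\mathbb E(E^k)_{ij}^2\le(C_0g)^{2k}/(N-1)$.

For $i=j$, split walks at their first return to $i$, so that $(E^k)_{ii}=\sum_{l=2}^kf_l\,(E^{k-l})_{ii}$. Here $f_l$ is the inner product of row $i$ with an independent vector of norm at most $\|E\|^{l-1}$. Hence $\|f_l\|_{L^4}\le C\beta(C_0g)^{l-1}$, and $\|(E^k)_{ii}\|_{L^2}\le C\beta k(C_0g)^{k-1}$. Finally, $C_0g\le1/8$. ∎

### B. Proof of Theorem 1

Put $L=\lceil\ln(16+B_*)\rceil$, so that $\ln L\le CH$. Call a set of agents *sparse* if it has at most $N/L^5$ elements. Define

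$$F(S)=E(\mathrm{Id}-P_SE)^{-1},\qquad R(S)=F(S)-E.$$

When $\|E\|\le C_0g$, we have $\|F(S)\|\le2C_0g$ and $\|R(S)\|\le Cg^2$. Transposing $E$ transposes both matrices. If $\tilde F$ is built from $\tilde E$, and $S\subseteq S'$, direct multiplication gives

$$F(S)-\tilde F(S)=(\mathrm{Id}+\tilde F(S)P_S)(E-\tilde E)(\mathrm{Id}+P_SF(S)), \tag{2}$$

$$F(S')-F(S)=F(S')P_{S'\setminus S}F(S). \tag{3}$$

With $V$ ranging over sparse sets, define the seminorms

$$[Y]_0=\sup\{\langle Y,X\rangle:\ X=P_VXP_V,\ \|X\|_F\le1,\ \|X\|_*\le L\},$$

$$[Y]=\max\{[Y]_0,\ \max_V\|YP_V\|\}.$$

Both are at most $\|Y\|_F$. Also $[Y]_0\le L\max_V\|P_VYP_V\|$.

**Lemma 3.** If $g\sqrt H\le g_0$, then w.h.p. $\|E\|\le C_0g$ and the following hold. For all vectors $z,w$,

$$|\langle z,Ew\rangle|\le Cg\sqrt H\Big(\frac{\|z\|_1\|w\|+\|z\|\|w\|_1}{\sqrt N}+\frac{\|z\|\|w\|}L\Big). \tag{4}$$

For all chains $S_1\subseteq S_1'\subseteq\dots\subseteq S_L\subseteq S_L'$ and all disjoint $A_1,\dots,A_L$,

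$$\sum_r\big([P_{A_r}R(S_r)]^2+[P_{A_r}R(S_r)^\top]^2\big)\le Cg^2, \tag{5}$$

$$\sum_r[F(S_r')-F(S_r)]_0\le Cg\sqrt H. \tag{6}$$

*Proof.* Inequality (4) is of Chevet type [15]. Let $n_0=\lceil N/L^5\rceil$. By (F1) and a union bound, for every $n\ge n_0$, all submatrices with at most $n$ rows and columns have norm at most $C\beta\sqrt{nH}$.

Let $z_0$ contain the $n_0$ entries of $z$ of largest modulus, and let $z_j$ contain those ranked in $(2^{j-1}n_0,2^jn_0]$. Then $\sqrt{2^jn_0}\|z_j\|\le4\|z_{j-1}\|_1$. Split $w$ likewise, and apply the submatrix bound to each term of

$$\langle z,Ew\rangle=\langle z_0,Ew_0\rangle+\sum_{j\ge1}\big(\langle z_j,Ew_{\le j}\rangle+\langle z_{<j},Ew_j\rangle\big).$$

This proves (4).

Now fix a configuration $\pi=(S_r,S_r',A_r)_r$. Let $\Omega_\pi$ consist of the matrices $\tilde E$ with $\|\tilde E\|\le C_0g$ and

$$\Big\|\sum_rP_{A_r}\tilde F(S_r)P_{S_r}\Big\|\le Cg, \tag{7}$$

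$$\|P_{A\cup V}\tilde F(S)P_{A\cup V}\|\le Cg\big(\sqrt{|A|/N}+L^{-2}\big). \tag{8}$$

We require (7) for both chains $(S_r)$ and $(S_r')$, and for both $\tilde F$ and $\tilde F^\top$. We require (8) for every sparse $V$, every $A$ among $\emptyset,A_1,\dots,A_L$, and every $S$ that is empty or in the chain.

We claim that $\mathbb P(\Omega_\pi)\ge1/2$. The degree-$k$ part of the matrix in (7) is a masked power. Lemma 2 controls it for $k\le\sqrt N$, and the bound $L(C_0g)^k$ controls the remaining degrees.

For (8), fix unit vectors $v,v'$. By Lemma 2 and the same treatment of high degrees, the event $\{\|E\|\le C_0g,\ |\langle v,F(S)v'\rangle|\le C\beta\}$ has probability at least $1/2$. By (2) and (F2),

$$\mathbb P\big(\|E\|\le C_0g,\ |\langle v,F(S)v'\rangle|>C\beta(1+t)\big)\le\exp(-t^2/2).$$

There are at most $\exp(CN/L^4)$ sparse sets. Take $t^2=C(|A|+N/L^4)$, and sum over these sets, over $1/4$-nets for $v,v'$, and over the $O(L^2)$ pairs $(A,S)$. This proves the claim.

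There are at most $(3L)^{2N}\le\exp(CNH)$ configurations. By (F2), w.h.p. *every* $\Omega_\pi$ contains a matrix $\tilde E$ for which $\Delta=E-\tilde E$ has $\|\Delta\|_F\le Cg\sqrt H$. By (2),

$$Z(S):=R(S)-\tilde R(S)=\Delta P_SF(S)+\tilde F(S)P_S\Delta(\mathrm{Id}+P_SF(S)).$$

Disjointness of the $A_r$ and (7) give

$$\sum_r\|P_{A_r}Z(S_r)\|_F^2\le Cg^2\|\Delta\|_F^2\le Cg^2. \tag{9}$$

The same holds for $S_r'$ and for transposes. By (8), $[P_{A_r}\tilde R(S_r)]\le Cg(\sqrt{|A_r|/N}+1/L)$, and similarly for the transpose. This proves (5).

For (6), take $A_r=S_r'\setminus S_r$ and write $F=\tilde F+Y$, where $Y=Z+\Delta$. By (9), both $\sum_r\|P_{A_r}Y(S_r)\|_F^2$ and $\sum_r\|Y(S_r')P_{A_r}\|_F^2$ are at most $Cg^2H$. Expand (3) into four terms and sum their seminorms over $r$.

- The term without $Y$ is $\tilde F(S_r')-\tilde F(S_r)$. It contributes at most $Cg$, by (8) with $A=\emptyset$.
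- The two mixed terms contribute at most $Cg^2\sqrt H$, by (8) and Cauchy–Schwarz.
- The last term contributes at most $Cg^2H$. ∎

Fix a matrix satisfying Lemma 3. Consider $T$ steps of (1) with $\eta=1$ and arbitrary update sets, where step $\sigma$ leads from state $\sigma-1$ to state $\sigma$. List $0$, the update steps of agent $k$, and $T+1$. Two consecutive members $\tau<\tau'$ of this list form a *spell* $e$ of agent $k$. Put

$$\omega_e=\max_{\tau\le t<\tau'}|y_{k,t}|,\qquad\mathcal D=\sum_e\omega_e^2,$$

and let $t_e$ attain the maximum.

**Lemma 4.** Suppose that $g\sqrt H\le c_1$, and that either $B\ge N$ or $T\le10^5B^2$. Then $\mathcal D\le\frac54\|y_0\|^2$.

*Proof.* Assume $\mathcal D>0$.

*Step 1: A change of time.* Say that $e$ *marks* the indices $\tau,t_e,\tau'$. For $0\le\sigma\le T+1$, consider the equations

$$m_e=\omega_e^2+\frac1{12N}\sum_{\sigma=\tau}^{\tau'}\mu_\sigma,\qquad\mu_\sigma=\frac{\mathcal D}{T+2}+\sum_{e\text{ marks }\sigma}m_e .$$

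Each index lies in $[\tau,\tau']$ for at most $2N$ spells. The equations therefore define an $\ell_1$-contraction in $\mu$ with factor $1/2$. They have a positive solution, with $M:=\sum_\sigma\mu_\sigma\le8\mathcal D$.

Divide $[0,M]$ into consecutive *slots* of lengths $\mu_\sigma$. Let step $\sigma$ occur at the midpoint $s_\sigma$ of its slot, so the trajectory becomes a right-continuous step function. Put $s_0=0$ and $s_{T+1}=M$.

A spell gives two *segments*. Its *holding interval* is $[s_\tau,s_{\tau'})$, and its *test interval* is the union of slots $\tau,\dots,t_e$. Segments inherit the owner, weight and marked slots of their spell, and are also denoted by $e$. Segments of the same kind and owner have disjoint interiors. We have

$$\sum_em_e\le2M,\qquad|e|\le12Nm_e.$$

Every marked slot of $e$ has length at least $\exp(-CL)|e|$. This follows from $\mu_\sigma\ge m_e$ if $B\ge N$, and from $\mu_\sigma\ge M/(8(T+2))$ otherwise.

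*Step 2: A random grid.* Let $\mathcal G$ be the dyadic grid of intervals $(t,t+h]$ with $h=2^{-j}M$, $j\ge0$, shifted uniformly in $[0,M)$. In this proof, expectations are over the shift. We ignore null sets, so grid points avoid slot endpoints and midpoints. For $f\ge0$ independent of the grid,

$$\mathbb E\sum_{I\in\mathcal G}f(I)=\sum_h\frac1h\int f\big((t,t+h]\big)\,dt. \tag{10}$$

Write $e\sim I$ if the closure of $e$ contains an endpoint of $I$, and some marked slot of $e$ has length at most $4|I|$ and distance at most $|I|$ from $I$. All such slots lie in an interval of length $11|I|$, so

$$\nu(I):=\sum_{e\sim I}m_e\le22|I|.$$

Let $K=300L^5$. Call $e$ *long for $I$* if $|e|>K|I|$, and *short* otherwise. A long segment has $m_e\ge K|I|/(12N)$. Hence the owners of the long segments $e\sim I$ form a sparse set. Let $\nu_s(I)$ be the part of $\nu(I)$ from segments with $|e|\le2K|I|$.

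At scale $h$, a segment satisfies $e\sim I$ for at most $C$ grid intervals, and for at most $C|e|/h$ in expectation. There are none if $4h<\exp(-CL)|e|$. Summing over scales gives

$$\mathbb E\sum_I\nu(I)\le CLM,\qquad\mathbb E\sum_I\nu_s(I)\le CHM, \tag{11}$$

$$\mathbb E\sum_I\sqrt{|I|/N}\sum_{e\sim I}\sqrt{m_e}\le C\sum_e\sqrt{m_e|e|/N}\le CM. \tag{12}$$

We use three types of *chain at $t$*: the grid intervals containing $t$, the intervals $(t,t+h]$, and the intervals $(t-h,t]$. Fix one type. Let $a(I)\ge0$, independent of the grid for the last two types. If any $L$ values of $a$ along a chain sum to at most $\alpha$, then

$$\mathbb E\sum_I\nu(I)a(I)\le C\alpha M. \tag{13}$$

Indeed, put $\theta_I=\nu(I)/|I|\le22$. The left side equals $\mathbb E\int_{-M}^{2M}\sum\theta_Ia(I)\,dt$, where the sum runs along the chain at $t$. Fewer than $L$ values on a chain exceed $\alpha/L$. So the sum is at most $22\alpha+(\alpha/L)\sum\theta_I$, and (11) gives (13).

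*Step 3: A bilinear form.* Let $S_I$ be the set of agents that update during $I=(t,t+h]$, and put $u=b+Ex$. The increment of $x$ over $I$ is supported on $S_I$, and $J$ maps it to $y(t)-y(t+h)$. Hence

$$u(t+h)-u(t)=F(S_I)P_{S_I}\big(y(t)-y(t+h)\big).$$

An update at step $\tau$ sets $x_k=u_{k,\tau-1}$. Thus $y_{k,t_e}$ equals the increment of $u_k$ over the test interval, plus $y_{k,0}$ if $\tau=0$.

Decompose each test interval into its maximal grid intervals, and discard those containing no step. For each remaining $I$, set $z_{I,k}=y_{k,t_e}$. Set all other entries of $z_I$ to zero. Multiplying the preceding description of $y_{k,t_e}$ by $y_{k,t_e}$ and summing gives

$$\mathcal D\le\|y_0\|\sqrt{\mathcal D}+|\Gamma|+|\Gamma'|,\qquad\Gamma=\sum_I\langle z_I,F(S_I)w_I\rangle. \tag{14}$$

Here $w_I=P_{S_I}y(t)$ if $z_I\ne0$, and $w_I=0$ otherwise. The form $\Gamma'$ uses $y(t+h)$ instead. We prove $\mathbb E|\Gamma|\le Cg\sqrt H\,M$. Exchanging left and right gives the same bound for $\Gamma'$.

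Each nonzero entry of $z_I$ belongs to a test interval containing $I$. Each nonzero entry of $w_I$ belongs to a holding interval that contains $t$ and ends in $I$. In both cases the entry has modulus at most $\sqrt{m_e}$, and $e\sim I$.

To verify the last assertion, note that the parent of $I$ contains an endpoint of the test interval, which is a slot boundary. Every step in $I$ is within $2|I|$ of that boundary. So is the midpoint of the test interval's end slot. All these slots therefore have length at most $4|I|$, and they lie within distance $|I|$ of $I$.

Split $F=E+R$. By (4), (11) and (12), the part containing $E$ contributes at most $Cg\sqrt H\,M$ in expectation. For the rest, split $z_I=z_I^s+z_I^l$ and $w_I=w_I^s+w_I^l$ according to whether the segment is short or long for $I$.

*Step 4: Terms with a short segment.* Since $\|R(S)\|\le Cg^2$, the pairs $(z_I^s,w_I^s)$ contribute at most $Cg^2HM$ by (11).

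For $(z_I^s,w_I^l)$, let $A_I$ be the support of $z_I$. These sets are disjoint along grid chains, and

$$|\langle z_I^s,R(S_I)w_I^l\rangle|\le\sqrt{\nu_s(I)\nu(I)}\,[P_{A_I}R(S_I)].$$

Cauchy–Schwarz, (5), (11) and (13) bound the expected sum by $Cg\sqrt H\,M$.

For $(z_I^l,w_I^s)$, partition $S_I$ into the sets

$$A_I^\rho=S_{(t,t+2^{-\rho}h]}\setminus S_{(t,t+2^{-\rho-1}h]},\qquad\rho\ge0.$$

For fixed $\rho$ and $t$, these sets are disjoint as $h$ varies. A holding interval $e$ contributes to $P_{A_I^\rho}w_I^s$ only if $|e|/K\le h\le2^{\rho+1}|e|$. It then does so for a set of $t$ of measure at most $2^{-\rho}h$. By (10),

$$\mathbb E\sum_I\|P_{A_I^\rho}w_I^s\|^2\le C2^{-\rho}(H+\rho)M.$$

Apply Cauchy–Schwarz and (13) with $a(I)=[P_{A_I^\rho}R(S_I)^\top]^2$. Summing over $\rho$ again gives $Cg\sqrt H\,M$.

*Step 5: Two long segments.* Let $Q$ be a grid interval. A segment that is long for $Q$ and contributes to some $I\subseteq Q$ satisfies $e\sim Q$. For sets $\mathcal E$ and $\mathcal F$ of such test and holding intervals, put

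$$X=\sum_{I\subseteq Q}z_I^{\mathcal E}(w_I^{\mathcal F})^\top,$$

where the superscripts retain the corresponding entries. Write $m(\cdot)$ for total weight.

The rows and columns of $X$ lie in one sparse set. An agent has at most one long holding interval ending in $Q$. Its right endpoint lies in at most one of the maximal grid intervals of any given agent. Hence $\|X\|_F^2\le m(\mathcal E)m(\mathcal F)$. Each segment contributes to at most $CL$ intervals $I\subseteq Q$, so $\|X\|_*\le CL\sqrt{m(\mathcal E)m(\mathcal F)}$. Therefore, for every $Y$,

$$|\langle Y,X\rangle|\le C[Y]_0\sqrt{m(\mathcal E)m(\mathcal F)}. \tag{15}$$

Let $X_Q$ use all segments long for $Q$, and let $X_Q'$ use those long for its parent $\hat Q$. Both vanish at the top scale. Moreover, $X_Q$ equals $z_Q^l(w_Q^l)^\top$ plus the matrices $X'$ of its two children. Summation by parts yields

$$\sum_Q\langle z_Q^l,R(S_Q)w_Q^l\rangle=\sum_Q\langle R(S_Q),X_Q-X_Q'\rangle-\sum_Q\langle F(S_{\hat Q})-F(S_Q),X_Q'\rangle .$$

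By (15), (6) and (13), the last sum has expected modulus at most $Cg\sqrt H\,M$.

Every pair in $X_Q-X_Q'$ includes a *new* segment, meaning one of length in $(K|Q|,2K|Q|]$. Split the pairs into three classes:

1. The test interval is new and contains the left endpoint of $Q$.
2. The test interval is new and contains only the right endpoint of $Q$.
3. Only the holding interval is new. It contains the left endpoint of $Q$.

For each class, let $A_Q$ be the owners of all segments of the relevant kind and length that contain the stated endpoint. These sets are disjoint along chains anchored at that endpoint. By (15), each class contributes at most $C\sqrt{\nu_s(Q)\nu(Q)}\,[P_{A_Q}R(S_Q)]$, with $R^\top$ in the third class. As in Step 4, the expected sum is at most $Cg\sqrt H\,M$.

Taking expectations in (14) gives $\mathcal D\le\|y_0\|\sqrt{\mathcal D}+Cg\sqrt H\,\mathcal D$. Choose $c_1\le g_0$ so that $Cc_1\le1/10$. ∎

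We now prove the theorem. The spells of an agent that updates contribute at least $y_{k,0}^2+y_{k,T}^2$ to $\mathcal D$. Those of any other agent contribute at least $y_{k,T}^2$. Thus

$$\|y_T\|^2\le\tfrac14\|y_0\|^2+\sum_{k\text{ never updates}}y_{k,0}^2 .$$

Let $D_1,\dots,D_T$ be diagonal with entries in $[0,1]$. Include agent $k$ in step $t$ independently with probability $(D_t)_{kk}$. For $T$ as in Lemma 4, Jensen's inequality gives

$$\|(\mathrm{Id}-JD_T)\cdots(\mathrm{Id}-JD_1)\|^2\le\tfrac14+\max_k\exp\Big(-\sum_t(D_t)_{kk}\Big). \tag{16}$$

Consider a window of $W=B\lceil3/\eta\rceil\le4B/\eta$ steps. Every agent accumulates step size at least $3$ in it. Put $\epsilon=10^{-4}/B$. If $B\ge N$ or $\eta\ge\epsilon$, then (16) applies directly.

Otherwise, group the steps into at most $5B/\epsilon$ batches of at most $\lceil\epsilon/\eta\rceil$ steps. Each batch differs from $\mathrm{Id}-J\sum\eta P_{U_t}$ by at most $9\epsilon^2$. By (16) and (F3), the total error is below $0.01$.

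In all cases, a full window multiplies $\|y\|$ by at most $0.6$, and a partial window by at most $1.2$. Since $\|J\|\|J^{-1}\|\le9/7$, the stated rate follows. The event of Lemma 3 is the same for all $B\ge N$, and on it (16) holds for all $T$.

Finally, work on that event and consider the projected iteration. Each projected step is an unprojected step with individual step sizes in $[0,\eta]$. The trajectory is therefore the mean of random unit-step trajectories, which are uniformly bounded by (16).

Each of these converges. By Lemma 4, the residuals of agents that update infinitely often tend to zero. The other actions are eventually constant, and all principal submatrices of $J$ are invertible. By dominated convergence the mean has a limit. Assumption 1 makes this limit a fixed point of every agent's projected step, hence an equilibrium. It is unique by strong monotonicity. ∎

### C. Proof of Theorem 2

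Put $m=\lceil\exp(H/2)\rceil$ and $n=m^{2m}$. The hypothesis implies $H\ge(C_1/g_0)^2$, and $\ln n=o(\ln B_*)$ as $H\to\infty$. By enlarging $C_1$, we may assume that $n$ is large and that $n^C\le B_*$ for any prescribed absolute $C$. In particular, $n\le N^{1/100}$. Fix a set $\mathcal R$ of $\lceil N/2\rceil$ agents, called *relays*.

*Step 1: An unstable recursion.* Take two-sided sequences $\xi,\xi'$ as in Lemma 1. Cut $\mathbb Z$ into blocks of length $n$ at an independent uniform offset. Split each block into *cells* by a partition attaining the maximum in Lemma 1, with a fixed rule for ties. The construction is stationary. For $r\ge1$, put

$$\bar\kappa_r=-|\mathcal R|\beta^2\,\mathbb E\big[\xi_0\xi_r'\,\mathbf 1\{0\text{ and }r\text{ share a cell}\}\big].$$

Then $|\bar\kappa_r|\le1$, and $\bar\kappa_r=0$ for $r\ge n$. Lemma 1 gives $\sum_r\bar\kappa_r\ge cg^2H\ge2$.

Define $\bar d_0=1$ and $\bar d_t=\sum_{0\le s<t}\bar\kappa_{t-s}\bar d_s$. The polynomial $f(\zeta)=\sum_r\bar\kappa_r\zeta^r$ satisfies $f(0)=0$, $f(1)\ge2$, and $|f'|\le n^2$ on $[0,1]$. So $f(\zeta)=1$ for some $0<\zeta\le1-n^{-2}$. At this point,

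$$0=(1-f(\zeta))\sum_{t\le n^3}\bar d_t\zeta^t=1-\sum_{t\le n^3<t+r}\bar\kappa_r\bar d_t\zeta^{t+r}.$$

If $|\bar d_t|<10$ for all $t\le n^3$, the last sum has modulus at most $10n^2\exp(-n)<1$, a contradiction.

Let $p\le n^3$ be the first index with $|\bar d_p|\ge10$. Then $|\bar d_t|\le10n$ for $t\le p$. Let $\bar\kappa=(\bar\kappa_{t-s})$ be the strictly lower triangular matrix indexed by $0,\dots,p$. The inverse of $\mathrm{Id}-\bar\kappa$ has entries $\bar d_{t-s}$, so its norm is at most $n^5$.

*Step 2: An idealized schedule.* Choose distinct non-relays $i_0,\dots,i_{p-1}$, called *leaders*, and set $i_p=i_0$. Each relay $k$ forms its own cells from

$$\xi_s=E_{ki_s}/\beta\quad(0\le s<p),\qquad\xi_t'=E_{i_tk}/\beta\quad(0<t\le p).$$

Its remaining variables and its offset are independent auxiliary randomness. Let $V_t$ be the set of relays for which $t-1$ and $t$ lie in different cells.

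A *stage on $V$* moves the agents in $V$ to their joint equilibrium while the others wait:

$$x\mapsto x+G_Vy,\qquad G_V=\sum_{j\ge0}(P_VE)^jP_V.$$

Whenever $\|E\|\le1/2$, both $G_V$ and the residual map $\mathrm{Id}-JG_V=P_{V^c}(\mathrm{Id}+EG_V)$ have norm at most $2$. One period consists of the stages on

$$\{i_0\},\ V_1,\ \{i_1\},\ V_2,\ \dots,\ V_p,\ \{i_p\},\ \{1,\dots,N\}\setminus\{i_0\}. \tag{17}$$

Let $G_{s,t}$ map an initial residual to the displacement caused by the stages $V_{s+1},\dots,V_t$ alone. Start (17) with residual equal to the basis vector $\mathbf e_{i_0}$, and let $d_t$ be the move of leader $i_t$. By linearity,

$$d_0=1,\qquad d_t=\sum_{s<t}\kappa_{ts}d_s,\qquad\kappa_{ts}=(E+EG_{s,t}E)_{i_ti_s}.$$

*Step 3: Comparison with the recursion.* We claim that w.h.p., for all $0\le s<t\le p$,

$$\|G_{s,t}\|\le2,\qquad|\kappa_{ts}-\bar\kappa_{t-s}|\le N^{-1/4}. \tag{18}$$

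The matrix $G_{s,t}$ is a power series in the couplings between relays, and these couplings are independent of the cells. Its constant term projects onto the relays that separate $s$ from $t$. That term contributes to $\kappa_{ts}$ a sum of independent variables with variance at most $N\beta^4\le1/N$. The mean is $\bar\kappa_{t-s}$, because $\mathbb E\xi_s\xi_t'=0$.

Condition on the couplings between leaders and relays and on the auxiliary randomness. Each term of positive degree in $G_{s,t}$ is then a masked power. Indeed, a stage is a limit of unit steps. After a unit step, an updating agent's displacement equals its initial residual plus its row of $E$ applied to the previous displacement. Unfolding this rule produces each walk at most once.

By Lemma 2, the degrees $1\le k\le\sqrt N$ contribute at most $C\beta$ to $\kappa_{ts}$ in $L^2$. Their total operator norm is at most $2/7$, except with probability $N^{-1/2}$.

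For higher degrees, work on $\|E\|\le1/8$ and replace $E$ by $\lambda E$ with complex $|\lambda|=4$. The stage bounds give $\|G_{s,t}\|\le2^{p+1}$ there. By Cauchy's estimate, the degree-$k$ term has norm at most $2^{p+1}4^{-k}$. These terms are negligible for $k>\sqrt N$. Also $|E_{i_ti_s}|\le\beta$. Chebyshev's inequality and a union bound prove (18), with failure probability $O(n^6N^{-1/2})$.

Fix a realization satisfying (18) and $\|E\|\le1/8$. Since $\|\kappa-\bar\kappa\|\le2n^3N^{-1/4}$,

$$\|(\mathrm{Id}-\kappa)^{-1}\|\le2n^5,\qquad|d_p-\bar d_p|\le4n^{13}N^{-1/4}\le1.$$

*Step 4: An unstable eigenvalue.* Let $\Phi$ be the residual map of (17). Its last stage leaves only agent $i_0$ with a nonzero residual. Thus the range of $\Phi$ lies in the span of $\mathbf e_{i_0}$, and $\Phi\mathbf e_{i_0}=\gamma\mathbf e_{i_0}$ for some $\gamma$.

Put $a=(J^{-1})_{i_0i_0}\in[6/7,8/7]$. Since $x^*-x=J^{-1}y$, its $i_0$th coordinate changes from $a$ to $\gamma a$ over the period. Agent $i_0$ has moved by $1+d_p$. Hence

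$$\gamma=1-(1+d_p)/a,\qquad|\gamma|\ge6.$$

Every product of consecutive stages in (17) has norm at most $n^C$. To see this, start with any unit residual within the portion from $V_1$ to $V_p$. The leaders' moves solve a system whose matrix is a contiguous diagonal block of $\mathrm{Id}-\kappa$. By (18), its right side has entries of modulus at most $2$. Its inverse is a block of $(\mathrm{Id}-\kappa)^{-1}$. This bounds the leaders' moves, and (18) then bounds the relays' displacement. The other three stages each have norm at most $2$.

*Step 5: Small steps.* Replace each stage on $V$ by $B_*\lceil n/(\eta B_*)\rceil$ steps of (1). The agents in $V$ update at every step, and all agents update at every $B_*$th step. Repeating this period gives a schedule satisfying Assumption 1.

Without the extra updates, $j$ steps differ from the stage's residual map by at most

$$\|J\|\|G_V\|(1-7\eta/8)^j\le2\exp(-\eta j/2).$$

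In particular, these products have norm at most $4$. The extra updates perturb the steps of one stage by a total of at most $2\eta\lceil n/(\eta B_*)\rceil\le4n/B_*$. Apply (F3) within each stage and then across the $2p+2$ stages. The actual period map $\Phi'$ satisfies

$$\|\Phi'-\Phi\|\le n^C\big(\exp(-n/2)+n/B_*\big)<\frac1{1+\|\Phi\|}.$$

On the circle $|\lambda-\gamma|=1$, the resolvent $(\lambda-\Phi)^{-1}=\lambda^{-1}\big(\mathrm{Id}+\Phi/(\lambda-\gamma)\big)$ has norm at most $1+\|\Phi\|$. No eigenvalue crosses this circle along the line segment from $\Phi$ to $\Phi'$. So $\Phi'$ has an eigenvalue of modulus at least $5$. Every initial residual not annihilated by a corresponding left eigenvector grows geometrically. ∎

## References

[1] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

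[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[5] H. Avron, A. Druinsky, and A. Gupta, "Revisiting asynchronous linear solvers: Provable convergence rate through randomization," arXiv:1304.6475, 2013.

[6] S. Lale, O. Teke, B. Hassibi, and A. Anandkumar, "Stability and identification of random asynchronous linear time-invariant systems," arXiv:2012.04160, 2020.

[7] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis," arXiv:2609.15605, 2026.

[8] B. Chasnov, L. J. Ratliff, E. Mazumdar, and S. A. Burden, "Convergence analysis of gradient-based learning with non-uniform learning rates in non-cooperative multi-agent settings," arXiv:1906.00731, 2019.

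[9] R. M. May, "Will a large complex system be stable?" *Nature*, vol. 238, 1972.

[10] T. Gibbs, J. Grilli, T. Rogers, and S. Allesina, "The effect of population abundances on the stability of large random ecosystems," arXiv:1708.08837, 2017.

[11] S. J. Taylor, "Exact asymptotic estimates of Brownian path variation," *Duke Math. J.*, vol. 39, 1972.

[12] J. Qian, "The p-variation of partial sum processes and the empirical process," *Ann. Probab.*, vol. 26, 1998.

[13] A. Lewko and M. Lewko, "An exact asymptotic for the square variation of partial sum processes," arXiv:1106.0783, 2011.

[14] F. Nazarov, S. Treil, and A. Volberg, "The Tb-theorem on non-homogeneous spaces," *Acta Math.*, vol. 190, 2003.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
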